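# From Zonotopes to Voter-Independent Lower Bounds for Transductive C-Bound Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

MinCq and its transductive version TMinCq build a majority vote by minimizing an estimate of the C-bound. They differ only in that TMinCq also uses the unlabeled points to compute the second moment of the margin. We study how far TMinCq can be improved by choosing its voters. The voters may be any finite set of real-valued functions, fixed before the labeled points are drawn.

Consider a pool of $N$ points, $m$ of them labeled, and a random class of $N^{O(1)}$ target labelings, with a large enough exponent. We prove that, with high probability, for every set of voters and every tuning of the margin parameter, the expected C-bound of TMinCq on the pool is at least
$$1-\Big(\sqrt{m/N}+O\big(\sqrt{\ln N/m}\,\big)\Big)^2 .$$
Memorizing the labeled points gives $1-m/N$. Hence the label complexity of TMinCq for a fixed C-bound $\alpha\in(0,1)$ is $(1-\alpha+o(1))N$, whereas that of MinCq with suitable voters is $O(\ln N/\alpha)$. The lower bound extends to the margin error. We show that it cannot extend to the zero-one risk.

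## 1. Introduction

The C-bound of Lacasse et al. (2007) controls the risk of a majority vote through two moments of its margin. Laviolette, Marchand & Roy (2011) turned it into a quadratic program over quasi-uniform posteriors, called MinCq. Since the second moment involves no labels, they also proposed TMinCq, which computes that moment exactly on the whole pool of labeled and unlabeled points. Both programs accept arbitrary real-valued voters. In their experiments, the choice of voters mattered a great deal for MinCq, and TMinCq generally trailed the transductive SVM. It is natural to ask whether better voters would repair TMinCq.

We show that, as a minimizer of the C-bound, it cannot be repaired in this way. For almost every class of targets of large polynomial size, and for $\ln N\ll m\ll N$, the expected C-bound of TMinCq on the pool tends to the trivial value 1 (Theorem 6). The voters may be designed with knowledge of the pool, the class and $m$, though not of which points will be labeled. Their number and magnitudes are unrestricted, and the margin parameter may be chosen by an oracle that sees every label.

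In the same regime, an elementary choice of voters drives the C-bound of MinCq to 0 (Proposition 7). Replacing an estimated moment by its exact value therefore raises the label complexity from logarithmic to linear in $N$, when each algorithm is given its best voters.

Later work on the C-bound has supplied sharper guarantees and other minimization algorithms (Bégin et al., 2014; Germain et al., 2015; Viallard et al., 2021). In linear regression, it is known that using the true covariance in place of the empirical one can increase the variance of least squares (Tarpey et al., 2014; see also Yuval & Rosset, 2022). Those comparisons concern a given set of features. Minimax results show that unlabeled data need not help (Ben-David et al., 2008; Tolstikhin & Lopez-Paz, 2016). They apply to all learners, so they give no large lower bound on a class that is easy to learn.

The closest results are the lower bounds for linear and kernel methods that hold for every embedding (Ben-David et al., 2002; Warmuth & Vishwanathan, 2005; Kamath et al., 2020). They require a bound on the dimension or on the norm, or a representer theorem. None of these is available here. In fact, TMinCq can be made to output an essentially arbitrary labeling rule (Lemma 9). From Ben-David et al. (2002) we borrow the idea of defeating a family with few real parameters by a random class. Our main work is to approximate TMinCq by such a family, uniformly over all sets of voters. To our knowledge, no lower bound valid for all voters was known for this algorithm.

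## 2. Basic definitions and notation

The pool is $V=\{1,\dots,N\}$, with $N\ge2$. Functions on $V$ are vectors of $\mathbb R^N$, with the Euclidean norm. The letter $K$ denotes absolute constants that may change from line to line.

A *class* is a list $\mathcal T=(c_1,\dots,c_T)$ of vectors in $\{\pm1\}^N$. The target $c$ is drawn uniformly from this list. Independently, $S$ is a uniform $m$-subset of $V$. The learner sees the *signed sample* $z=c\,\mathbf 1_S$. We write $\mathbf E$ for expectation in this model, and $\mathbf E_0$ when $c$ is instead uniform on all of $\{\pm1\}^N$.

A set of voters is $\mathcal H=\{\pm h_1,\dots,\pm h_n\}\subset\mathbb R^N$. It does not depend on $(c,S)$. A posterior $Q$ is *quasi-uniform* if $Q(h_i)+Q(-h_i)=1/n$ for every $i$. With $a_i=h_i/n$, the votes $f=\mathbf E_{h\sim Q}\,h$ of such posteriors form the zonotope
$$Z=\Big\{\sum_i w_ia_i:\ |w_i|\le1\Big\},$$
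whose support function is $\sigma(r)=\max_{f\in Z}\langle r,f\rangle=\sum_i|\langle a_i,r\rangle|$.

The C-bound of a vote $f\neq0$ on the pool is
$$C(f)=1-\frac{\langle c,f\rangle_+^2}{N\|f\|^2}=\min_{s\ge0}\frac{\|c-sf\|^2}{N}.\tag{1}$$
This is the usual C-bound when the first moment of the margin is positive, and 1 otherwise. It bounds the risk of $\operatorname{sgn}f$ on $V$. We also use the fraction of points whose margin exceeds $\theta$ times the root mean square margin:
$$\mathrm{Acc}_\theta(f)=\tfrac1N\,\#\big\{x\in V:\ c(x)f(x)>\theta\|f\|/\sqrt N\big\}.$$

Given $\mu>0$, the two algorithms are as follows.

> **MinCq.** Minimize $\sum_{x\in S}f(x)^2$ over $f\in Z$, subject to $\langle z,f\rangle=m\mu$.
>
> **TMinCq.** Minimize $\sum_{x\in V}f(x)^2$ over $f\in Z$, subject to $\langle z,f\rangle=m\mu$.

The vote returned by TMinCq is unique, and we denote it by $f_\mu$. An infeasible program is assigned $C=1$ and $\mathrm{Acc}_\theta=0$.

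As a baseline, let the $h_i$ be the $N$ point indicators and let $\mu=1/N$. Then $f_\mu=z/N$ *memorizes* the sample, and $C(f_\mu)=1-m/N$.

**Projections.** Let $\Pi_Z$ denote Euclidean projection onto $Z$. The constraints of TMinCq are polyhedral, so a Lagrange multiplier $\tau$ exists for which $f_\mu$ minimizes $\frac12\|f\|^2-\tau\langle z,f\rangle$ over $Z$. Comparison with $0\in Z$ gives $\tau>0$. Hence
$$f_\mu=\Pi_Z(\tau z)\neq0\quad\text{for some }\tau>0.\tag{2}$$
If $f=\Pi_Z(\xi)$, then $\langle \xi-f,f'-f\rangle\le0$ for all $f'\in Z$. Therefore
$$\sigma(\xi-f)=\langle\xi-f,f\rangle,\qquad \|f-f'\|^2\le\|\xi-f'\|^2-\|\xi-f\|^2 .\tag{3}$$
Taking $f'=0$ shows that $\|f\|$ and $\|\xi-f\|$ are at most $\|\xi\|$.

We use four standard facts.

* **(F1)** For nonzero $f,f'$, the distance between $f/\|f\|$ and $f'/\|f'\|$ is at most $2\|f-f'\|/\|f\|$.
* **(F2)** If two 1-strongly convex functions on a convex set differ everywhere by at most $\eta$, their minimizers are within $\sqrt{2\eta}$ of each other.
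* **(F3)** (John, 1948.) There is a centered, possibly degenerate, ellipsoid $\mathcal E$ with $\mathcal E\subseteq Z\subseteq\sqrt N\mathcal E$.
* **(F4)** (Bourgain et al., 1989; Talagrand, 1990.) For $0<\varepsilon<1$, there is a centered zonotope $Z'$ with at most $(N/\varepsilon)^K$ generators such that $Z'\subseteq Z\subseteq(1+\varepsilon)Z'$.

We also need a known uniform convergence result. Call a formula over the reals *$d$-simple* if it has at most $d$ variables, free or bound, and consists of a quantifier prefix $\exists\cdots\exists\,\forall\cdots\forall$ followed by a Boolean combination of at most $2^d$ polynomial inequalities of degree at most $d$.

**Lemma 1.** *Let $X,X_1,\dots,X_q$ be iid random vectors with finite support. Let $\psi(\omega,X)\in[-1,1]$ for $\omega$ in some set of real vectors. If the relation $\psi(\omega,X)>t$ is expressed by a $d$-simple formula in $(\omega,X,t)$, then*
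$$\mathbb E\sup_\omega\Big|\frac1q\sum_{l}\psi(\omega,X_l)-\mathbb E\,\psi(\omega,X)\Big|\le\sqrt{d^K/q}.$$

*Proof.* Quantifier elimination with two blocks (Renegar, 1992) gives an equivalent quantifier-free formula with $s$ polynomials of degree at most $D$, where $s,D\le2^{d^{K}}$. Such a formula, with at most $d$ parameters, defines a class of VC dimension at most $2d\log_2(8eDs)$ (Goldberg & Jerrum, 1995). So the functions $\psi(\omega,\cdot)$ have pseudo-dimension at most $d^K$. For pseudo-dimension $p$, the expected deviation is at most $K\sqrt{p/q}$ (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14). □

## 3. The summary, a short description of a set of voters

It is tempting to replace $Z$ by the zonotope $Z'$ of (F4) and count parameters. Two problems arise.

**Problem 1:** when $\tau$ is large, an arbitrarily small relative change in $Z$ can move $\Pi_Z(\tau z)$ across a whole face.

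**Problem 2:** huge voters can cancel one another, so the output can be arbitrarily small compared with the voters that produce it.

We will show that, when Problem 1 occurs, the voters can be huge only in directions almost orthogonal to $z$. A random signed sample leaves room for few such directions, and we concede them to the learner. In the other directions, we sample the voters in a dual problem whose Lipschitz constant does not depend on $\tau$.

Fix $\theta\in(0,1]$, and set
$$\delta=\frac{\theta}{2\sqrt N},\qquad \frac1\varepsilon=\Big\lceil\frac{48N^3}{\delta^2}\Big\rceil,\qquad \ell(b;v,g)=|\langle b,v-g\rangle|-|\langle b,v\rangle| .$$
Let $e_1,\dots,e_N$ be an orthonormal basis of axes of $\mathcal E$, with semi-axis lengths $s_1\ge\dots\ge s_N\ge0$. Let $P_j$ be the projection onto $G_j=\operatorname{span}(e_1,\dots,e_j)$, with $G_0=\{0\}$. By (F3),
$$\sigma(r)\ge s_j\|P_jr\|\quad\text{and}\quad\sigma(e_j)\le\sqrt N s_j.\tag{4}$$
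Let $D_k$ be the unit ball of $G_{k-1}^\perp$, and let $W_k=\sum_i\|a_i-P_{k-1}a_i\|$.

**Definition 2.** *A summary $\omega$ of $Z$ consists of the basis $(e_j)$, the generators of a zonotope $Z'$ as in (F4), and, for each $k\le N$, vectors $b_{k,1},\dots,b_{k,q}$ at distance 1 from $G_{k-1}$ such that*
$$\Big|\sum_i\ell(a_i;v,g)-\frac{W_k}{q}\sum_{l}\ell(b_{k,l};v,g)\Big|\le\varepsilon W_k\qquad\text{for all }v\in\mathbb R^N,\ g\in D_k.\tag{5}$$

Every $Z$ has a summary, with a common value $q\le(N/\varepsilon)^K$. To see this, sample as in Maurey's empirical method. Put $\lambda_i=\|a_i-P_{k-1}a_i\|$, and let $b=a_i/\lambda_i$ with probability $\lambda_i/W_k$. For $g\in D_k$ we have $|\ell(b;v,g)|\le|\langle b,g\rangle|\le1$, and the terms with $\lambda_i=0$ vanish. Lemma 1 with $d=KN$ shows that some sample satisfies (5). If $W_k=0$, take $b_{k,l}=e_k$.

After padding the generators of $Z'$ with zeros, all summaries are thus real vectors of one length, at most $(N/\theta)^K$.

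For a signed sample $z$, define
$$k=k(z)=\min\{j\ge1:\ \|P_jz\|\ge1/N\}.$$
For $v\in\mathbb R^N$ and $\Lambda\ge0$, let $g_{v,\Lambda}$ be the minimizer over $D_k$ of
$$\Phi_{v,\Lambda}(g)=\frac\Lambda q\sum_l\ell(b_{k,l};v,g)+\frac12\|g\|^2 .$$
The *candidate set* is $F_\omega(z)=F^1\cup F^2$, where
$$F^1=\Big\{\frac{f'}{\|f'\|}:\ f'=\Pi_{Z'}(\tau z),\ \tau>0,\ \|f'\|\ge\frac{\tau\|z\|}{4N^{3/2}}\Big\},$$
$$F^2=\big\{p+g_{v,\Lambda}:\ p\in G_{k-1},\ \|p\|\le1,\ v\in G_{k-1}+\mathbb Rz,\ 0\le\Lambda\le2N^3\big\}.$$
It depends on $Z$ only through $\omega$, and its elements have norm at most $\sqrt2$.

**Lemma 3.** *For every signed sample $z$ and every feasible $\mu>0$, the vector $f_\mu/\|f_\mu\|$ is within $\delta$ of an element of $F_\omega(z)$.*

*Proof.* By (2), write $f=f_\mu=\Pi_Z(\xi)$ with $\xi=\tau z$. Let $\rho=\|f\|$.

*Case 1: $\|\xi\|\le2N^{3/2}\rho$.* Let $f'=\Pi_{Z'}(\xi)$. Since $f'\in Z$ and $f/(1+\varepsilon)\in Z'$, Equation (3) gives
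$$\|f-f'\|^2\le\Big\|\xi-\frac f{1+\varepsilon}\Big\|^2-\|\xi-f\|^2\le3\varepsilon\|\xi\|^2\le\frac{\delta^2\rho^2}4 .$$
Thus $\|f'\|\ge\rho/2\ge\|\xi\|/(4N^{3/2})$, so $f'/\|f'\|\in F^1$. The claim follows from (F1).

*Case 2: $\|\xi\|>2N^{3/2}\rho$.* The definition of $k$ and the bound $\|z\|\le\sqrt N$ give $\|P_k\xi\|\ge N^{-3/2}\|\xi\|$. Hence $\|P_k(\xi-f)\|\ge\|\xi\|/(2N^{3/2})$. By (3) and (4),
$$\frac{s_k\|\xi\|}{2N^{3/2}}\le\sigma(\xi-f)=\langle\xi-f,f\rangle\le\|\xi\|\rho .$$
So $s_k\le2N^{3/2}\rho$, and
$$W_k\le\sum_i\sum_{j\ge k}|\langle a_i,e_j\rangle|=\sum_{j\ge k}\sigma(e_j)\le N^{3/2}s_k\le2N^3\rho .$$
Set $\Lambda=W_k/\rho\le2N^3$.

Next, $f$ minimizes $J(r)=\sigma(\xi-r)+\frac12\|r\|^2$ over all of $\mathbb R^N$. Indeed, since $f\in Z$, Equation (3) gives
$$J(r)\ge\langle\xi-r,f\rangle+\tfrac12\|r\|^2=J(f)+\tfrac12\|r-f\|^2 .$$
Put $p=P_{k-1}f/\rho$, $\ g^*=f/\rho-p\in D_k$, and $v=\xi/\rho-p\in G_{k-1}+\mathbb Rz$. Then $g^*$ minimizes $g\mapsto J(\rho p+\rho g)/\rho^2$ over $D_k$. Up to an additive constant, this function equals
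$$\frac1\rho\sum_i\ell(a_i;v,g)+\frac12\|g\|^2 .$$
By (5), the last expression differs from $\Phi_{v,\Lambda}$ by at most $2N^3\varepsilon$. By (F2), $\|g^*-g_{v,\Lambda}\|\le2\sqrt{N^3\varepsilon}\le\delta$. So $f/\rho$ is within $\delta$ of $p+g_{v,\Lambda}\in F^2$. □

**Lemma 4.** *The set $F_\omega(z)$ is a union of at most $(N/\theta)^{Kk(z)}$ sets of diameter at most $\delta$.*

*Proof.* For $F^1$, put $\varphi_\tau=\Pi_{Z'}(\tau z)/\tau=\Pi_{Z'/\tau}(z)$ and $\Delta(\tau)=\|z-\varphi_\tau\|^2\in[0,\|z\|^2]$. The bodies $Z'/\tau$ are nested, so (3) gives
$$\|\varphi_\tau-\varphi_{\tau'}\|^2\le|\Delta(\tau)-\Delta(\tau')|.$$
Split $[0,\|z\|^2]$ into $\lceil64N^3/\delta^2\rceil$ equal intervals. If $\Delta(\tau)$ and $\Delta(\tau')$ lie in the same one, then $\|\varphi_\tau-\varphi_{\tau'}\|\le\delta\|z\|/(8N^{3/2})$. The values of $\tau$ admitted in $F^1$ satisfy $\|\varphi_\tau\|\ge\|z\|/(4N^{3/2})$. By (F1), the corresponding directions are within $\delta$.

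For $F^2$, note that $|\langle b_{k,l},g\rangle|\le1$ on $D_k$. Hence $\ell(b_{k,l};v,g)$ depends on $v$ only through the number $\langle b_{k,l},v\rangle$ clipped to $[-1,1]$, and it is 2-Lipschitz in that number. Classify $v$ by the truth values of the inequalities
$$\langle b_{k,l},v\rangle\ge j\varepsilon,\qquad l\le q,\quad j\in\mathbb Z,\quad |j|\le1/\varepsilon .$$
These are at most $3q/\varepsilon$ affine inequalities on a space of dimension at most $k$. They therefore define at most $(4q/\varepsilon)^k$ classes. Also split the range of $\Lambda$ into $2N^3/\varepsilon$ intervals of length $\varepsilon$.

Within one class and one interval, $\Phi_{v,\Lambda}$ changes by at most $4N^3\varepsilon+\varepsilon\le5N^3\varepsilon$. By (F2), $g_{v,\Lambda}$ moves by at most $\sqrt{10N^3\varepsilon}\le\delta/2$. Finally, the unit ball of $G_{k-1}$ is a union of at most $(9/\delta)^{k-1}$ sets of diameter at most $\delta/2$. Multiplying the three counts proves the lemma. □

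**Lemma 5.** *For every orthonormal basis, $\mathbf E_0\,k(z)\le3N/m$.*

*Proof.* Fix $1\le j\le N$, and let $E$ be the $j\times N$ matrix with rows $e_1,\dots,e_j$. Choose a set $I$ of $j$ columns that maximizes $|\det E_I|$. By Cramer's rule, the entries of $R=E_I^{-1}E$ lie in $[-1,1]$. Since $EE^\top$ is the identity, $\|E_I^{-1}\|=\|RE^\top\|\le N$.

Condition on $S$ and on the signs outside $I$. Two different sign patterns on $S\cap I$ give values of $Ez$ at distance at least $2/N$. So at most one pattern has $\|P_jz\|=\|Ez\|<1/N$. Therefore
$$\Pr{}_0\big(k(z)>j\big)\le\mathbf E_0\,2^{-|S\cap I|}\le\Big(1-\frac j{2N}\Big)^m\le e^{-jm/(2N)} .$$
The middle step compares sampling without and with replacement for a convex function of the sum (Hoeffding, 1963, Theorem 4). Summing over $j$ gives $\mathbf E_0k(z)\le1+2N/m\le3N/m$. □

## 4. From summaries to the lower bound

**Theorem 6.** *There are absolute constants $a,K$ with the following property. Let $N\ge2$, $\theta\in(0,1]$ and $T\ge(N/\theta)^a$. Draw $c_1,\dots,c_T$ independently and uniformly from $\{\pm1\}^N$. With probability at least $1-1/N$, this class satisfies, for every $1\le m\le N$ and every finite set of voters that does not depend on $(c,S)$,*
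$$\mathbf E\,\sup_{\mu>0}\big[1-C(f_\mu)\big]\le\Bigg(\sqrt{\frac mN}+K\sqrt{\frac{\ln(N/\theta)}m}\Bigg)^2\tag{6}$$
*and*
$$\mathbf E\,\sup_{\mu>0}\mathrm{Acc}_\theta(f_\mu)\le\frac12+\frac m{2N}+K\sqrt{\frac{\ln(N/\theta)}m}.\tag{7}$$

*Proof.* Put $L=\ln(N/\theta)$, and let $y=c-z$ be the vector of hidden labels. For a summary $\omega$, define two statistics of $(c,z)$ with values in $[0,1]$:
$$\psi_1=\sup_{u\in F_\omega(z)}\frac{\langle y,u\rangle^2}{2N},\qquad \psi_2=\sup_{u\in F_\omega(z)}\frac{\#\{x:\ y(x)u(x)>\delta\}}N .$$

*Step 1: the statistics control TMinCq.* Let $u=f_\mu/\|f_\mu\|$, and let $u'\in F_\omega(z)$ be within $\delta$ of $u$, as given by Lemma 3. Since $\langle z,u\rangle\le\sqrt m$ and $|\langle y,u-u'\rangle|\le\delta\sqrt N$,
$$\sqrt{1-C(f_\mu)}\le\sqrt{m/N}+\sqrt{2\psi_1}+\delta.\tag{8}$$
An unlabeled point with $c(x)u(x)>\theta/\sqrt N=2\delta$ has $y(x)u'(x)>\delta$. Hence
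$$\mathrm{Acc}_\theta(f_\mu)\le m/N+\psi_2.\tag{9}$$
Neither right-hand side depends on $\mu$.

*Step 2: completely random labels.* Fix $\omega$ and work under $\mathbf E_0$. Given $z$, the entries of $y$ outside $S$ are independent uniform signs. By Lemma 4, $F_\omega(z)$ contains a $\delta$-net $\mathcal N$, determined by $\omega$ and $z$, with $\ln(2|\mathcal N|)\le Kk(z)L$. We have
$$\psi_1\le\frac1N\max_{u\in\mathcal N}\langle y,u\rangle^2+\delta^2,\qquad \psi_2\le\frac1N\max_{u\in\mathcal N}\#\{x:\ y(x)u(x)>0\}.$$
By the maximal inequalities for sub-Gaussian variables, the conditional means of the two maxima are at most $K\ln(2|\mathcal N|)$ and $(N-m)/2+\sqrt{N\ln|\mathcal N|/2}$. Lemma 5, Jensen's inequality and $\delta^2\le1/m$ now give
$$\mathbf E_0\psi_1\le\frac{KL}m,\qquad \mathbf E_0\psi_2\le\frac{N-m}{2N}+K\sqrt{\frac Lm}.\tag{10}$$

*Step 3: the statistics have simple formulas.* We claim that each relation $\psi_r>t$ is $d$-simple in $(\omega,c,z,t)$, with $d\le(N/\theta)^K$. The relation asserts that some $u\in F_\omega(z)$ passes a quantifier-free test. For $\psi_2$, that test is a disjunction over subsets of $V$.

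Membership in $F^1$ asserts that there exist $\tau$, weights defining $f'\in Z'$, and a value of $\|f'\|$, satisfying the stated constraints, such that no other weights give a point closer to $\tau z$.

Membership in $F^2$ is a disjunction over the $N$ possible values of $k(z)$, each specified by polynomial inequalities. Each term asserts that there exist admissible $p,v,\Lambda,g$ with $u=p+g$, such that $\Phi_{v,\Lambda}(g)\le\Phi_{v,\Lambda}(g')$ for all $g'\in D_k$. Splitting into $2^{2q}$ sign cases removes the absolute values.

All degrees are bounded by an absolute constant. Giving each term its own bound variables puts the whole formula in $\exists\forall$ form, which proves the claim.

*Step 4: transfer to the class.* Fix $m$ and $r\in\{1,2\}$. Attach an independent uniform $m$-subset $S_i$ to each $c_i$. Given the class, $\mathbf E\psi_r$ is the mean, over these subsets, of
$$\frac1T\sum_{i=1}^T\psi_r(\omega,c_i,c_i\mathbf 1_{S_i}).$$
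Unconditionally, the pairs $(c_i,S_i)$ are iid with the law used in $\mathbf E_0$. By Jensen's inequality and Lemma 1, the mean over the class of
$$\sup_\omega|\mathbf E\psi_r-\mathbf E_0\psi_r|$$
is at most $\sqrt{d^K/T}$. Here $\omega$ ranges over the summaries of all sets of voters. For $a$ large enough, this bound is at most $1/(2N^3)$.

Apply Markov's inequality and a union bound over the $2N$ pairs $(m,r)$. With probability at least $1-1/N$, all these suprema are at most $1/N\le1/m$. On that event, (10) holds with $\mathbf E$ in place of $\mathbf E_0$ and a larger $K$, for every summary and every $m$. Then (6) follows from (8) by Minkowski's inequality, and (7) follows from (9). □

The value $\frac12+\frac m{2N}$ in (7) is the accuracy of memorizing the labeled points and guessing the others. Only $\ln(1/\theta)$ enters the bound, so (7) covers inverse-polynomially small margins on classes of polynomial size.

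Kernel voters centered at the labeled points depend on $S$, and so fall outside Theorem 6. For a fixed kernel, the usual dimension argument covers them. The output lies in a label-independent space of dimension at most $m$, which gives $\mathbf E\sup_\mu[1-C(f_\mu)]\le\|\mathbf E\,cc^\top\|\,m/N$. For a random class with $T\ge N^3$, this operator norm is $1+o(1)$ with high probability, by Hoeffding's inequality applied to each entry.

## 5. MinCq, an inductive comparison

We now check that the obstruction comes from the use of the unlabeled points, and not from quasi-uniformity. It is well known that $\ell_1$ regularization learns a finite class when the members of the class are used as features (see, e.g., Kamath et al., 2020). Giving up a small part of the pool makes the box constraint of MinCq act as an $\ell_1$ penalty.

We use Occam's bound in the following form. For a fixed $Y\subseteq V$,
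$$\mathbf E\max\Big\{\tfrac1N\#\{x\in Y: g(x)\ne c(x)\}\ :\ g\in\pm\mathcal T,\ g=c\text{ on }S\cap Y\Big\}\le\frac{1+\ln2T}m.\tag{11}$$
Indeed, the maximum exceeds $t$ with probability at most $\min(1,2Te^{-tm})$, and we integrate over $t$.

**Proposition 7.** *For every class of size $T$ and every $2\le m\le N$, there are $n=2T$ voters with values in $[-1,1]$ for which MinCq, with $\mu=1/(2mT)$ and any rule for breaking ties, satisfies*
$$\mathbf E\,C(f)\le\frac{4\ln T+5\ln m+13}{m}.$$

*Proof.* Fix $B\subseteq V$ of size $\beta=\lceil N\ln m/m\rceil$, and let $Y=V\setminus B$. Let $\eta=2^{-\beta}/(8mT)$. Let $p$ vanish on $Y$ and take the values $\eta2^{-1},\dots,\eta2^{-\beta}$ on $B$. Use the voters $c_i\mathbf 1_Y\pm p$. Taking half-sums and half-differences of paired weights shows that $Z$ consists of the votes
$$f=\frac1T\Big(\sum_iv_ic_i\mathbf 1_Y+up\Big),\qquad\|v\|_\infty\le1,\quad|u|+\|v\|_1\le T .$$

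Suppose that $S$ meets both $B$ and $Y$. Let $j=|S\cap Y|$ and $b=\langle z,p\rangle$. Then $\eta2^{-\beta}\le|b|\le\eta$, and by the symmetry $p\to-p$ we may assume $b>0$. Let $t$ be the mean of $c\sum_iv_ic_i$ over $S\cap Y$, so that $t\le\|v\|_1$. The margin constraint reads
$$t=t(u)=\frac{1/2-ub}{j}\in\Big[\frac1{4m},\frac34\Big].$$
By the Cauchy–Schwarz inequality, $T^2$ times the objective is at least
$$\phi(u)=j\,t(u)^2+u^2\sum_{x\in S}p(x)^2 .$$
On $[-T,T]$ we have $\phi'(u)\le-2b/(4m)+2T\eta^2<0$.

Feasibility requires $u+t(u)\le T$. The left-hand side increases with $u$, and equals $T$ at some $u^*\in(0,T)$. The value $\phi(u^*)$ is attained by giving weight $t(u^*)$ to the target and no weight to the other $c_i$.

Every optimum therefore has $u=u^*$ and $\|v\|_1=t$. The latter equality forces $\operatorname{sgn}(v_i)c_i=c$ on $S\cap Y$ whenever $v_i\ne0$. So, on $Y$, the function $Tf/t$ is a convex combination of members of $\pm\mathcal T$ that agree with $c$ on $S\cap Y$. On $B$, we have $|Tf/t|\le4mT\eta\le1$. By (1) and convexity, $C(f)$ is at most $4\beta/N$ plus four times the maximum in (11).

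Finally, $S$ misses $B$ with probability at most $1/m$, and misses $Y$ with probability at most $\beta/N\le(1+\ln m)/m$. Adding these terms gives the result. □

Define the *label complexity* of an algorithm at level $\alpha$ as the least $m_0$ such that, for every $m_0\le m\le N$, some voters and some $\mu$ give an expected C-bound of at most $\alpha$.

**Corollary 8.** *Fix $\alpha\in(0,1)$ and let $N\to\infty$. With probability at least $1-1/N$, on a random class of size $\lceil N^a\rceil$, the label complexity is $(1-\alpha+o(1))N$ for TMinCq and $O(\ln N/\alpha)$ for MinCq.*

*Proof.* For TMinCq, memorization gives the upper bound. For the lower bound, apply (6) with $\theta=1$ and $m=\lfloor\gamma N\rfloor$, for any fixed $0<\gamma<1-\alpha$. The right-hand side tends to $\gamma$. For MinCq, apply Proposition 7. □

## 6. Tightness of the lower bound

Memorization shows that the term $m/N$ in (6) is exact. We now show that a term of order $1/m$ is also necessary, and that (7) fails at $\theta=0$. Both facts come from one construction.

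**Lemma 9.** *Let $Y\subseteq V$ and $1\le m\le|Y|$, and let $\Sigma$ be the set of signed samples of size $m$ supported in $Y$. There are $\kappa\ge0$ and $\lambda>0$ with the following property. Let $A:\Sigma\to\mathbb R^N$ be any odd map such that $A(z)=z$ on the support of $z$ and $|A(z)|\le1$ on $Y$. Then, for some voters and $\mu=\kappa+\lambda$, TMinCq returns $\kappa z+\lambda A(z)$ for every $z\in\Sigma$.*

*Proof.* Fix $z_0\in\Sigma$. A sufficiently large generic vector $b\in\mathbb R^Y$ orthogonal to $z_0$ satisfies $|\langle b,z\rangle|>m$ for all $z\in\Sigma\setminus\{\pm z_0\}$. Let $\Gamma$ be the group of signed permutations of $Y$, which acts transitively on $\Sigma$. Use the $n=2|\Gamma|$ voters $A(\gamma z_0)\pm\gamma b$, for $\gamma\in\Gamma$.

Fix $z\in\Sigma$, and give each voter $h$ the weight $\operatorname{sgn}\langle z,h\rangle$.

* If $\gamma z_0\ne\pm z$, then $|\langle z,\gamma b\rangle|>m\ge|\langle z,A(\gamma z_0)\rangle|$. The two voters indexed by $\gamma$ get opposite weights, and their weighted sum is $2\operatorname{sgn}\langle z,\gamma b\rangle\,\gamma b$.
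* If $\gamma z_0=\pm z$, both voters have inner product $\pm m$ with $z$. Since $A$ is odd, their weighted sum is $2A(z)$.

No voter is orthogonal to $z$, so these weights give the unique maximizer of $\langle z,\cdot\rangle$ on $Z$. It equals $R(z)+\lambda A(z)$, where $R(z)$ collects the pairs of the first kind. By transitivity, $\lambda>0$ does not depend on $z$.

The map $R$ takes values in $\mathbb R^Y$, does not involve $A$, and commutes with $\Gamma$. The only vectors of $\mathbb R^Y$ fixed by the stabilizer of $z$ are the multiples of $z$. Hence $R(z)=\kappa z$ with $\kappa$ independent of $z$, and $\kappa\geq0$ because $\langle z,R(z)\rangle\ge0$. At $\mu=\kappa+\lambda$, the maximizer is the only feasible vote. □

**Proposition 10.** *Let $\mathcal T$ be any class of size $T$.*

*(a) For every $1\le m\le N$, some voters and some $\mu$ give TMinCq an expected zero-one risk on $V$ of at most $(1+\ln2T)/m$.*

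*(b) If $8(1+\ln2T)\le m\le N/2$, some voters and some $\mu$ give $\mathbf E[1-C(f_\mu)]\ge1/(33m)$.*

*Proof.* Let $g_z$ be a member of $\pm\mathcal T$ consistent with $z$ if there is one, and let $g_z=z$ otherwise. Make these choices so that $g_{-z}=-g_z$.

For (a), apply Lemma 9 with $Y=V$ and $A(z)=g_z$. The resulting majority vote is $g_z$, and (11) applies.

For (b), let $B$ be a uniform subset of $V$ of size $\beta=\lfloor N/(2m)\rfloor\ge N/(4m)$. Apply Lemma 9 with $Y=V\setminus B$ and $A(z)=z+t\,g_z\mathbf 1_B$. On the event $S\cap B=\emptyset$, as $t\to\infty$,
$$1-C(f_\mu)\longrightarrow\frac\beta N\,r_+^2,\qquad\text{where } r=\frac1\beta\sum_{x\in B}c(x)g_z(x).$$
This event has probability at least $1/2$ and is independent of $(c,S)$. Conditionally on it, $B$ is a uniform subset of $V\setminus S$. By (11), and since $N-m\ge N/2$, the conditional mean of $r$ is at least $1-4(1+\ln2T)/m\ge1/2$.

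By Jensen's inequality, the limit contributes at least $\beta/(8N)\ge1/(32m)$ to the expectation. Some fixed $B$ and some finite $t$ therefore achieve $1/(33m)$. □

Part (a) is compatible with Theorem 6 because its votes have tiny margins on the unlabeled points. By (7), this is unavoidable on a random class. When $\ln(N/\theta)\ll m\ll N$, any constant advantage over guessing must come from points whose normalized margin is at most $\theta$.

## 7. Conclusion

For almost every class of size $\lceil N^a\rceil$, and for $K\ln N\le m\le N/2$, the best that fixed voters can do for TMinCq satisfies
$$\max\Big\{\frac mN,\frac1{33m}\Big\}\ \le\ \sup_{\mathcal H}\ \mathbf E\sup_\mu\big[1-C(f_\mu)\big]\ \le\ \Bigg(\sqrt{\frac mN}+K\sqrt{\frac{\ln N}m}\Bigg)^2 .$$
The two sides agree within a factor $O(\ln N)$ throughout this range. They agree within a factor $1+o(1)$ once $m\gg\sqrt{N\ln N}$, so memorization is then asymptotically optimal. MinCq, which estimates both moments on the same points, has no such limit. To close this gap, a transductive method must change the program or let its voters depend on the labeled sample.

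Three questions remain open. We have not computed the exponent $a$, our hard class is random rather than explicit, and we do not know whether the factor $\ln N$ is needed. In particular, the bound gives nothing when $m$ is at most a constant multiple of $\ln N$.

## References

Bégin, L., Germain, P., Laviolette, F., and Roy, J.-F. PAC-Bayesian theory for transductive learning. In *AISTATS*, 2014.

Ben-David, S., Eiron, N., and Simon, H. U. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 3, 2002.

Ben-David, S., Lu, T., and Pál, D. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *COLT*, 2008.

Bourgain, J., Lindenstrauss, J., and Milman, V. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

Germain, P., Lacasse, A., Laviolette, F., Marchand, M., and Roy, J.-F. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *JMLR*, 16, 2015.

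Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

Lacasse, A., Laviolette, F., Marchand, M., Germain, P., and Usunier, N. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In *NIPS 19*, 2007.

Laviolette, F., Marchand, M., and Roy, J.-F. From PAC-Bayes bounds to quadratic programs for majority votes. In *ICML*, 2011.

Renegar, J. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation*, 13, 1992.

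Talagrand, M. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the AMS*, 108, 1990.

Tarpey, T., Ogden, R. T., Petkova, E., and Christensen, R. A paradoxical result in estimating regression coefficients. *The American Statistician*, 68, 2014.

Tolstikhin, I. and Lopez-Paz, D. Minimax lower bounds for realizable transductive classification. arXiv:1602.03027, 2016.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Viallard, P., Germain, P., Habrard, A., and Morvant, E. Self-bounding majority vote learning algorithms by the direct minimization of a tight PAC-Bayesian C-bound. arXiv:2104.13626, 2021.

Warmuth, M. K. and Vishwanathan, S. V. N. Leaving the span. In *COLT*, 2005.

Yuval, O. and Rosset, S. Semi-supervised empirical risk minimization: Using unlabeled data to improve prediction. *Electronic Journal of Statistics*, 16, 2022.
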